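\documentclass{llncs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\begin{document}
\title{A Short Proof of the Causal Limit of Robust Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Causal regularization gives up some accuracy in the training environments in
return for protection against distributional shifts. Berarducci, Lembo,
Vinciotti and Wit recently extended the method to two arbitrary environments
with finite second moments. Their causal limit theorem states that the
regularization path converges to the causal parameter if inner-product
invariance holds and the difference of the two Gram matrices is non-singular.
Their proof computes the path in closed form and passes to the limit in a matrix
inverse.

We prove the full theorem without computing the path. One gradient identity
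shows that the causal parameter pays no penalty. One comparison of objective
values, familiar from penalty methods in optimization, then forces the path
towards it. The proof is self-contained and gives an explicit error bound. The
comparison uses nothing about the pooled risk except that it is non-negative.
\end{abstract}

\section{Introduction}

A predictor fitted in one environment may rely on associations that are absent
in the next. When two environments are observed, one can guard against this by
penalizing coefficients whose behaviour differs between them. Increasing the
weight of the penalty traces a path that starts at pooled least squares. It is
natural to ask when this path ends at the causal coefficients.

Several methods give an answer in linear structural models. The causal Dantzig
\citep{rothenhausler2019} introduced inner-product invariance and identifies the
causal parameter when a difference of Gram matrices is invertible. Causal
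regularization \citep{kania2022} connects this solution to least squares, and
its limit is read off from a closed-form expression for the path.
Distributional robustness via invariant gradients \citep{shen2023} expresses the
invariance as an equality of risk gradients and, for two environments, has the
same limit. Negative weight distributionally robust optimization
\citep{wang2024} uses a different, non-convex criterion and comes with bounds on
the distance to the causal parameter. \citet{berarducci2026} dispense with the
linear system and with a reference environment by convexifying the risk
difference. Their Theorem~1 shows that the limit is still causal. Their proof,
the only one we know in this generality, again goes through the closed form.

In this paper, we prove that theorem by a shorter route. The value of the
criterion at the causal parameter does not depend on the penalty weight. The
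minimizer does at least as well, so its weighted penalty stays bounded while the
weight diverges. Both ingredients have earlier sources. The identification step
is that of \citet{rothenhausler2019}, in the gradient language of
\citet{shen2023}. Comparing the minimizer with a point of zero penalty is the
standard opening step in the analysis of penalty methods
\citep[Chapter~13]{luenberger2008}. Our contribution is the observation that
this step already completes the proof, so that the computation of the path and
the matrix limit can both be dropped.

Section~\ref{sec:robust} defines the robust estimator. Section~\ref{sec:causal}
states and proves the theorem, records some complements and compares the
argument with the original one. The appendices contain only the proofs of side
statements, on which the proof of the theorem does not depend.

\section{Robust prediction from two environments}
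\label{sec:robust}

This section collects the definitions of \citet{berarducci2026} that are needed
to state the theorem. All quantities are population quantities, and $\|\cdot\|$
is the Euclidean norm.

\subsection{Environments and risks}

An environment $e$ is a distribution of covariates $X^e\in\mathbb R^p$ and a
response $Y^e\in\mathbb R$ with finite second moments. Its Gram matrix is
$G_e=\mathbb E[X^e(X^e)^t]$. Two environments $e_1,e_2$ are observed, and we
write $G_+=G_{e_1}+G_{e_2}$ and $G_\Delta=G_{e_1}-G_{e_2}$.

\begin{definition}[Risks]
The risk of $\beta\in\mathbb R^p$ in environment $e$ is
$R_e(\beta)=\mathbb E[(Y^e-\beta^tX^e)^2]$. The pooled risk is
$R_+=R_{e_1}+R_{e_2}$ and the risk difference is $R_\Delta=R_{e_1}-R_{e_2}$.
\end{definition}

Expanding the square shows that $R_e$ is a convex quadratic polynomial with
gradient $-2\,\mathbb E[X^e(Y^e-\beta^tX^e)]$. The difference $R_\Delta$ need
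not be convex.

\subsection{The regularization path}

Let $G_\Delta^+$ be the symmetric matrix obtained from $G_\Delta$ by keeping its
eigenvectors and taking absolute values of its eigenvalues. Let $\sigma$ be the
smallest eigenvalue of $G_\Delta^+$. Thus $\sigma>0$ exactly when $G_\Delta$ is
non-singular.

\begin{definition}[Robust estimator and regularization limit]
\label{def:path}
Let $\beta^\star$ be a stationary point of $R_\Delta$. The convexified risk
difference and the criterion with weight $\gamma>0$ are
\[
R_\Delta^+(\beta)=(\beta-\beta^\star)^tG_\Delta^+(\beta-\beta^\star),
\qquad
L_\gamma(\beta)=R_+(\beta)+\gamma R_\Delta^+(\beta).
\]
The robust estimator $\beta_\gamma$ is a minimizer of $L_\gamma$ over
$\mathbb R^p$. The regularization limit is
$\beta_{RL}=\lim_{\gamma\to\infty}\beta_\gamma$, if this limit exists.
\end{definition}

The original paper minimizes $L_\gamma/2$, which is the worst-case risk over a
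class of unseen environments. This interpretation is recalled in
Appendix~\ref{app:worst}.

\section{The causal parameter as regularization limit}
\label{sec:causal}

\subsection{Invariance and the causal limit}

In the causal setting of \citet{berarducci2026}, the environments belong to a
class $\mathcal P_{\mathcal I}$ generated by interventions on a structural
causal model. The causal parameter $\beta_{CP}$ is supported on the parents of
$Y$ and satisfies $\mathbb E[Y^e\mid X^e_{CP}]=\beta_{CP}^tX^e$ throughout this
class, where $X^e_{CP}$ is the vector of parents. In addition, the residual
$r^e_{CP}=Y^e-\beta_{CP}^tX^e$ satisfies \emph{inner-product invariance}: for
one vector $c\in\mathbb R^p$ and all environments in $\mathcal P_{\mathcal I}$,
\begin{equation}
\mathbb E[X^er^e_{CP}]=c.
\label{eq:inv}
\end{equation}
The support and conditional-mean assumptions give $\beta_{CP}$ its causal
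meaning, but neither the original proof nor ours uses them. We therefore omit
them, so that the following statement contains Theorem~1 of
\citet{berarducci2026}.

\begin{theorem}[Causal limit]
\label{thm:main}
Suppose that $\beta_{CP}\in\mathbb R^p$ satisfies \eqref{eq:inv} for
$e\in\{e_1,e_2\}$ and that $G_\Delta$ is non-singular. Then $R_\Delta$ has a
unique stationary point $\beta^\star$. For every $\gamma>0$, the estimator
$\beta_\gamma$ exists, is unique and satisfies
$\|\beta_\gamma-\beta_{CP}\|^2\le R_+(\beta_{CP})/(\gamma\sigma)$. Moreover,
\[
\beta_{RL}=\beta^\star=\beta_{CP}.
\]
\end{theorem}

\begin{proof}
Substituting $Y^e=\beta_{CP}^tX^e+r^e_{CP}$ in the gradient of $R_e$ gives
\begin{equation}
\nabla R_e(\beta)=2G_e(\beta-\beta_{CP})-2c.
\label{eq:grad}
\end{equation}
Hence $\nabla R_\Delta(\beta)=2G_\Delta(\beta-\beta_{CP})$, whose only zero is
$\beta^\star=\beta_{CP}$.

The function $L_\gamma$ is therefore the sum of the non-negative convex function
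$R_+$ and a positive definite quadratic centred at $\beta_{CP}$. It is strictly
convex and at least $\gamma\sigma\|\beta-\beta_{CP}\|^2$ at every $\beta$. So it
has exactly one minimizer $\beta_\gamma$, and
\begin{equation}
\gamma\sigma\|\beta_\gamma-\beta_{CP}\|^2
\;\le\;L_\gamma(\beta_\gamma)
\;\le\;L_\gamma(\beta_{CP})
\;=\;R_+(\beta_{CP}).
\label{eq:compare}
\end{equation}
Divide by $\gamma\sigma$ and let $\gamma\to\infty$. \qed
\end{proof}

The corollary that accompanies the theorem in the original paper also follows
from \eqref{eq:grad}.

\begin{corollary}
\label{cor:inv}
For any two environments satisfying \eqref{eq:inv}, whatever the rank of
$G_\Delta$, we have $\nabla R_{e_1}(\beta_{CP})=\nabla R_{e_2}(\beta_{CP})$ and
$R_\Delta^+(\beta_{CP})=0$.
\end{corollary}

The same identity gives a faster rate than \eqref{eq:compare} and shows how far
non-singularity can be relaxed.

\begin{proposition}[Rate and singular case]
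\label{prop:rate}
Suppose that \eqref{eq:inv} holds for $e\in\{e_1,e_2\}$ and that the smallest
eigenvalue $\mu$ of $G_+$ is positive. Then, for every $\gamma>0$,
\[
\|\beta_\gamma-\beta_{CP}\|\le\frac{2\|c\|}{\mu+\gamma\sigma},
\]
with equality if $p=1$. Furthermore, $\beta_\gamma\to\beta_{CP}$ as
$\gamma\to\infty$ if and only if $c\in\operatorname{Range}(G_\Delta)$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:rate}. The range condition plays
the role of a source condition in Tikhonov regularization \citep{engl1996}, and
its sufficiency is shown by the usual completion of a square. For related
results on exact and approximate identification in linear structural models, see
\citet{shen2023}.

\subsection{Illustrative example}

We take the chain $X_1\to Y\to X_2$ used by \citet{berarducci2026},
\[
X_1=\varepsilon_1+a_1,\qquad Y=X_1+\varepsilon_Y,\qquad
X_2=-Y+\varepsilon_2+a_2.
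\]
The noise variables are independent standard normal. In each environment at most
one of the shifts $a_1,a_2$ is present, and it is independent of the noise.
Writing $s_j=\mathbb E[a_j^2]$ in environment $e$, we obtain
\[
\beta_{CP}=\begin{pmatrix}1\\0\end{pmatrix},\qquad
c=\begin{pmatrix}0\\-1\end{pmatrix},\qquad
R_+(\beta_{CP})=2,\qquad
G_e=\begin{pmatrix}1+s_1&\;-1-s_1\\-1-s_1&\;3+s_1+s_2\end{pmatrix}.
\]
Their non-aligned case has $s_1=10$ in $e_1$ and $s_2=2$ in $e_2$. The
eigenvalues of $G_\Delta$ are then $9\pm\sqrt{101}$, so $\beta_{CP}$ is a saddle
point of $R_\Delta$ and $\sigma>1$. Theorem~\ref{thm:main} bounds
$\|\beta_\gamma-\beta_{CP}\|$ by $\sqrt{2/\gamma}$, and
Proposition~\ref{prop:rate} bounds it by $2/\gamma$.

Suppose instead that only $e_1$ is shifted, so that $G_\Delta$ has rank one. If
the shift acts on $X_2$, the range of $G_\Delta$ is spanned by $(0,1)^t$ and the
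path still converges to $\beta_{CP}$. If it acts on $X_1$, the range is spanned
by $(1,-1)^t$ and the path does not converge to $\beta_{CP}$.

\subsection{Comparison with the closed-form proof}

The original argument occupies Appendices~A, D and~G of \citet{berarducci2026}.
It introduces $Z_e=\mathbb E[X^eY^e]$, the sum $Z_+$ and difference $Z_\Delta$
of these vectors, and $Z_\Delta^+=G_\Delta^+\beta^\star$. It then takes four
steps.
\begin{enumerate}
\item Stationarity of $R_\Delta$ is rewritten as the system
$G_\Delta\beta=Z_\Delta$.
\item Inner-product invariance is rearranged to show that $\beta_{CP}$ solves
this system.
\item The penalized criterion is differentiated, and its normal equations are
solved to give $\beta_\gamma=(G_++\gamma G_\Delta^+)^{-1}(Z_++\gamma Z_\Delta^+)$.
\item Both factors are rescaled by $\gamma$. Continuity of matrix inversion
gives the limit $(G_\Delta^+)^{-1}Z_\Delta^+$, which is then identified with
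$\beta_{CP}$.
\end{enumerate}
Equation~\eqref{eq:grad} merges the first two steps without changing their
content. The real saving lies in the last two, which are replaced by
\eqref{eq:compare}. The penalized criterion is never differentiated, no inverse
is formed, and the only limit taken is $1/\gamma\to0$. The general convergence
theorem for penalty methods, with its passage to limit points, is not needed
either, since the penalty itself bounds the squared distance to $\beta_{CP}$.

The closed form is not implicit in \eqref{eq:compare}, because the comparison
remains valid where no such formula is available. Replace $R_+$ in $L_\gamma$ by
any function $F\colon\mathbb R^p\to[0,\infty)$, such as the pooled absolute
error or the pooled risk plus a lasso penalty, and minimize over any set
containing $\beta_{CP}$. The same line shows that every minimizer lies within
$\sqrt{F(\beta_{CP})/(\gamma\sigma)}$ of $\beta_{CP}$.

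\section{Conclusion}

We gave a short proof of the causal limit theorem of \citet{berarducci2026},
with no additional assumptions and with an error bound at every penalty weight.
Inner-product invariance places the zero of the penalty at the causal parameter,
and non-singularity makes the penalty grow in every direction away from it.
Together with the non-negativity of the pooled risk, these two facts determine
the limit. As the comparison does not use the quadratic form of the loss, it may
be useful for versions of causal regularization that have no explicit solution.

\appendix

\section{The criterion as a worst-case risk}
\label{app:worst}

For completeness, we recall the argument of \citet{berarducci2026} that
identifies Definition~\ref{def:path} with the minimax definition of
$\beta_\gamma$. Let $M_e$ be the second-moment matrix of $(X^e,Y^e)$, let $K$ be
the $p\times(p+1)$ matrix $[\,I,\ \beta^\star\,]$, and put
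\[
M_\gamma=\tfrac12\left(M_{e_1}+M_{e_2}+\gamma K^tG_\Delta^+K\right)\succeq0.
\]
Their class $\mathcal C_\gamma$ consists of all environments with
$M_e\preceq M_\gamma$. For $v=(\beta^t,-1)^t$ we have $Kv=\beta-\beta^\star$, so
every such environment satisfies
\[
R_e(\beta)=v^tM_ev\le v^tM_\gamma v=\tfrac12L_\gamma(\beta).
\]
The distribution $\mathcal N(0,M_\gamma)$ belongs to $\mathcal C_\gamma$ and
gives equality. The worst-case risk is thus $L_\gamma/2$.

\section{Invariance, rate and singular case}
\label{app:rate}

By construction, $G_\Delta$ and $G_\Delta^+$ have the same kernel. Being
symmetric, they also have the same range.

\begin{proof}[of Corollary~\ref{cor:inv}]
Equation~\eqref{eq:grad} uses only \eqref{eq:inv}. It shows that both gradients
equal $-2c$ at $\beta_{CP}$, and that the stationary points of $R_\Delta$ form
the set $\beta_{CP}+\ker G_\Delta$. Every choice of $\beta^\star$ therefore
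satisfies $G_\Delta^+(\beta^\star-\beta_{CP})=0$, so that
\begin{equation}
R_\Delta^+(\beta)=(\beta-\beta_{CP})^tG_\Delta^+(\beta-\beta_{CP}).
\label{eq:centred}
\end{equation}
In particular, $R_\Delta^+(\beta_{CP})=0$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:rate}]
Since $\mu>0$, the quadratic $L_\gamma$ has a positive definite Hessian and a
unique minimizer. Put $h=\beta_\gamma-\beta_{CP}$. By \eqref{eq:grad} and
\eqref{eq:centred}, the condition $\nabla L_\gamma(\beta_\gamma)=0$ reads
\begin{equation}
G_+h+\gamma G_\Delta^+h=2c.
\label{eq:first}
\end{equation}
Taking the inner product with $h$ gives
$(\mu+\gamma\sigma)\|h\|^2\le2\|c\|\,\|h\|$, which proves the bound. If $p=1$,
then \eqref{eq:first} is $(\mu+\gamma\sigma)h=2c$ and equality holds.

By \eqref{eq:first}, the vector $2c-G_+h$ lies in the closed subspace
$\operatorname{Range}(G_\Delta)$ for every $\gamma$. If $h\to0$, then $c$ lies
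there too. Conversely, if $c\in\operatorname{Range}(G_\Delta)$, write
$c=G_\Delta^+u$. Taking the inner product of \eqref{eq:first} with $h$ now gives
\[
\mu\|h\|^2
\le 2u^tG_\Delta^+h-\gamma h^tG_\Delta^+h
=\frac{u^tG_\Delta^+u-(u-\gamma h)^tG_\Delta^+(u-\gamma h)}{\gamma}
\le\frac{u^tG_\Delta^+u}{\gamma}.
\]
Hence $h\to0$ as $\gamma\to\infty$. \qed
\end{proof}

\end{document}
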